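# Exact Uniform Rates for Time Series Regression with Ordinary Smooth Covariate Errors and Any Known Response Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$th conditional moment of a stationary sequence is estimated when covariates and responses both carry additive errors with known laws. The covariate error is ordinary smooth, the response has $p>k$ moments, and the law of the response error is arbitrary. Under Hölder smoothness and explicit mixing conditions we obtain an almost sure uniform rate. Under a customary extra condition on the covariate error, no estimator improves this rate, even by a logarithm. The response error enters through a one-dimensional quantity, which we compute when that error has regular tails or enough moments. In these cases the rate depends on the tails of the response error and not on its smoothness.

**Keywords:** Conditional moments, deconvolution, heavy tails, $\alpha$-mixing, minimax rate, uniform convergence.

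## 1 Introduction

Suppose that a strictly stationary sequence $(X_i,Y_i)$, with density $f(x,y)$ on $\mathbb R^d\times\mathbb R$, is seen only through
$$S_i=X_i+\epsilon_i,\qquad Z_i=Y_i+\eta_i,\qquad 1\le i\le n,$$
where the marginal laws of the errors are known. For an integer $k\ge1$, the target is
$$m(x)=E(Y^k\mid X=x)=R(x)/f_X(x),\qquad R(x)=\int y^kf(x,y)\,dy,$$
and the loss is the supremum norm $\|\cdot\|_J$ on a compact set $J$. The functions $R$ and $f_X$ have Hölder smoothness $s$, and $Y$ has $p>k$ moments. The characteristic function $\Phi$ of $\epsilon$ satisfies $|\Phi(t)|\ge c(1+|t|)^{-B}$.

[Ioannides and Alevizos, n.d.] take $s=1$, $B=d\beta$, and a response error that is ordinary smooth of order $\beta'>1$. They deconvolve in both variables and state the almost sure bound
$$O(h)+O\Big[\Big(\frac{\log n}{nh^{d+2B+1+2\beta'}}\Big)^{1/2}\Big].\tag{1}$$
The conditional mode in this model is treated by [Ioannides and Matzner-Løber, 2002].

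More is known when $\eta=0$. Optimal rates go back to [Fan and Truong, 1993], and strong uniform rates under mixing to [Masry, 1993]. Adaptive estimators and uniform bands are given by [Chichignoud *et al.*, 2017] and [Kato and Sasaki, 2019]. The benchmark uniform rate is $(\log n/n)^{s/(2s+2B+d)}$; for densities see [Lounici and Nickl, 2011]. If $Y$ and $\eta$ have enough moments, a polynomial in $Z$ is unbiased for $Y^k$ and has finite variance, so the problem reduces to this classical one. Our contribution concerns the remaining cases, where no such reduction is available.

Put $w(y)=1+|y|^p$ and $\mathcal A\psi(y)=E\psi(y+\eta)$. Let $V(T)$ be the infimum of those $v$ for which some bounded continuous $\psi$ satisfies
$$|\mathcal A\psi(y)-y^k|\le T^{k-p}w(y),\qquad \mathcal A(\psi^2)(y)\le v\,w(y),\qquad y\in\mathbb R.\tag{2}$$
The function $V$ is nondecreasing. With a bandwidth $h$ we always associate $T=h^{-s/(p-k)}$, so that $T^{k-p}=h^s$. For large $n$, let $h_n$ be the smallest $h\in\{2^{-j}:j\ge0\}$ with
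$$nh^{2s+2B+d}\ge V(T)\log n.\tag{3}$$

Under Assumptions (A1)–(A6), we prove that the exact rate is $h_n^s$ **for every law of $\eta$**. That law needs no moments and no density, and its characteristic function may vanish or decay arbitrarily fast. If $\eta$ has a density of order $|z|^{-1-\tau}$ at infinity, then, apart from one borderline case,
$$h_n^s\asymp\Big(\frac{\log n}{n}\Big)^{\frac{s}{(2+\kappa)s+2B+d}},\qquad \kappa=\frac{(2k-\min(p,\tau))_+}{p-k}.\tag{4}$$
For example, a Cauchy error with $k=1$ and $p=2$ gives $\kappa=1$.

With its best bandwidth, (1) has the form (4) with $1+2\beta'>3$ in place of $\kappa$. When $p\ge2k$, our rate is at least as fast as (4) with $\kappa=2$, whatever the law of $\eta$. When $\kappa>1+2\beta'$, our lower bound shows that (1) cannot hold in the generality stated.

**The estimator.** Let $\varphi\ge0$ be smooth, even, compactly supported and equal to 1 near the origin of $\mathbb R^d$. As in [Fan, 1991], put
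$$K_h(u)=(2\pi)^{-d}\int e^{it\cdot u}\varphi(ht)\,dt,\qquad W(u)=(2\pi)^{-d}\int e^{it\cdot u}\frac{\varphi(ht)}{\Phi(t)}\,dt.$$
Let $n$ first be a power of 2, and take $h=h_n$. Choose $\psi$ satisfying (2) with $v=2V(T)$, and clip it at $\pm vT^{p-k}$. In the cases where we compute $V$, the explicit function of Lemma 2.1 can be used instead.

Form $M=2\log_2n+1$ blocks of $b=\lfloor n/(2M)\rfloor$ consecutive indices, separated by gaps of length $b$. For $x\in h\mathbb Z^d$, let $\hat R(x)$ be the median of the block averages of
$$\xi_i=\psi(Z_i)W(S_i-x).$$
On each grid cube $x_0+[0,h)^d$, extend $\hat R$ by tensor product Lagrange interpolation at the nodes $x_0+h\{0,\dots,\lceil s\rceil-1\}^d$. Define $\hat f_X$ in the same way with $\psi\equiv1$. Set $m_n=\hat R/\hat f_X$, with value 0 where $\hat f_X=0$. For general $n$, set $m_n=m_{n'}$, where $n'$ is the largest power of 2 not exceeding $n$.

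Several ingredients come from earlier work. The median of means is due to [Nemirovsky and Yudin, 1983], and [Lovas and Tukora, 2026] apply it to kernel regression under $\alpha$-mixing. Lemma 2.3 adapts the duality between estimation and testing of [Donoho and Liu, 1991], in the $\chi^2$ form of [Polyanskiy and Wu, 2019]. Means with infinite variance and no measurement error are studied by [Devroye *et al.*, 2016]. Unconditional moments in deconvolution are studied by [Hall and Lahiri, 2008] and [Pensky, 2017]. We know of no earlier determination of the dependence on $\tau$ in (4), or of the uniform rate for an arbitrary response error.

Section 2 contains the lemmas. Section 3 proves the main theorem and then treats slower mixing. The assumptions are collected in the Appendix.

## 2 Some preliminary results

Positive constants $c,C$ may depend on the error laws and on the parameters in the assumptions, but not on $n,h,T,x$. Throughout, $T$ and $n$ are large. Write $\mu$ for the law of $\eta$, and put
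$$Q(T)=\sup_zP(|\eta|>T,\ |\eta-z|\le T),\qquad U(T)=1+E[\eta^{2k};|\eta|\le T]+T^{2k}Q(T).$$
Then
$$U(T)\le1+E\min(|\eta|,T)^{2k}.\tag{5}$$
We also set $D=d+2sp/(p-k)$, so that $h^{-D}=h^{-d}T^{2p}$.

**Lemma 2.1.** *For every law of $\eta$ there is a continuous $\psi_T$ such that, with $\phi_T=\mathcal A\psi_T$,*
$$|\phi_T(y)-y^k|\le T^{k-p}|y|^p,\qquad |\phi_T(y)|\le C\min(|y|,T)^k,$$
$$\|\psi_T\|_\infty\le CT^k,\qquad \mathcal A(\psi_T^2)\le C\{U(T)+T^{2k-p}\}\,w.$$

*Proof.* Take a real Schwartz function $\omega_0$ with $\omega_0(0)=1$ and Fourier support in $[-1,1]$. Multiply it by the Taylor polynomial of $1/\omega_0$ of degree $\lceil p\rceil$, and dilate. This gives a Schwartz function $\omega$ with Fourier support in $[-1,1]$ and $|\omega(y)-1|\le|y|^{p-k}$. The function $\phi_T(y)=y^k\omega(y/T)$ satisfies the first two bounds.

Let $\mathcal B$ be the Banach space of real integrable functions with Fourier support in $[-1/T,1/T]$. It contains $\phi_T$ and is invariant under $\mathcal A$. Bernstein's inequality $\|g'\|_1\le\|g\|_1/T$, valid for $g\in\mathcal B$, gives
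$$\|g-\mathcal Ag\|_1\le E\min(2,|\eta|/T)\,\|g\|_1\le\tfrac12\|g\|_1.$$
Hence
$$\psi=\psi_T=\sum_{j\ge0}(I-\mathcal A)^j\phi_T$$
solves $\mathcal A\psi=\phi_T$, and $\|\psi^{(j)}\|_1\le CT^{k+1-j}$.

On an interval of length $T$ we have $\sup|g|\le T^{-1}\int|g|+\int|g'|$. So the suprema of $|\psi^{(j)}|$ over the intervals $[lT,(l+1)T]$, $l\in\mathbb Z$, have sum at most $CT^{k-j}$. It follows that, for $0\le j\le k$ and all $y$,
$$\|\psi^{(j)}\|_\infty\le CT^{k-j},\qquad E\big[|\psi^{(j)}(y+\eta)|;|\eta|>T\big]\le CT^{k-j}Q(T).\tag{6}$$

We next bound $\psi$ near the origin. Let $u=U(T)^{1/(2k)}$. For $1\le r\le2k$, both $E[|\eta|^r;|\eta|\le T]$ and $T^rQ(T)$ are at most $u^r$. For $j<k$ we have $E\psi^{(j)}(\eta)=\phi_T^{(j)}(0)=0$.

On the event $|\eta|\le T$, which has probability at least $1/2$, expand $\psi^{(j)}(\eta)$ about 0, using $\|\psi^{(k)}\|_\infty\le C$. On its complement use (6). This yields
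$$\tfrac12|\psi^{(j)}(0)|\le\sum_{j<i<k}|\psi^{(i)}(0)|\,u^{i-j}+Cu^{k-j}.$$
Downward induction gives $|\psi^{(j)}(0)|\le Cu^{k-j}$, and therefore $|\psi(z)|\le C(u+|z|)^k$.

Splitting again according to whether $|\eta|\le T$, we get $\mathcal A(\psi^2)(y)\le C\{U(T)+y^{2k}\}$. Also $\mathcal A(\psi^2)\le CT^{2k}$. The last claim follows because $\min(|y|,T)^{2k}\le(1+T^{2k-p})w(y)$. ∎

Say that $\eta$ has *regular tails* if, on some set $\{|z|\ge z_0\}$ with $z_0\ge1$, it has a density of exact order $G(|z|)$, where $G:[0,\infty)\to(0,\infty)$ is nonincreasing and $G(2z)\ge cG(z)$. The density may instead vanish on one of the two half-lines. Student, Pareto and symmetric non-Gaussian stable laws qualify, as do densities of order $1/(|z|\log^2|z|)$.

**Lemma 2.2.** *(i) For every law of $\eta$,*
$$c(1+T^{2k-p})\le V(T)\le C\{U(T)+T^{2k-p}\}\le CT^{2k}.$$
*(ii) If $\eta$ has regular tails, or if $E|\eta|^{\min(p,2k)}<\infty$, then*
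$$V(T)\asymp U(T)+T^{2k-p}\asymp1+T^{2k-p}+E[\eta^{2k};|\eta|\le T].$$

*Proof.* (i) The upper bounds follow from Lemma 2.1 and (5). Let $(\psi,v)$ satisfy (2), and put $c_1=4^{-1/(p-k)}$. Then
$$\mathcal A\psi(y)\ge y^k/2,\qquad1\le y\le c_1T.\tag{7}$$
Jensen's inequality gives $v\ge y^{2k-p}/8$ for these $y$. Take $y=1$ and $y=c_1T$.

(ii) Under the moment condition, (5) gives $U(T)\le C(1+T^{2k-p})$, and (i) suffices.

Now let the tails be regular. After a reflection, we may assume that the density is of order $G$ on the right half-line. Put $H(T)=\int_0^Tz^{2k}G(z)\,dz$. Monotonicity gives $H(2T)\le2^{2k+1}H(T)$ and
$$T^{2k}Q(T)\le CT^{2k+1}G(T)\le CH(T).$$
Thus $U(T)\asymp H(T)\asymp1+E[\eta^{2k};|\eta|\le T]$, and it remains to prove $v\ge cH(T)$.

Let $\gamma(y)=y^kG(y)1\{2z_0\le y\le c_1T\}$. By (7),
$$\int\psi\cdot(\gamma*\mu)=\int\gamma\,\mathcal A\psi\ge cH(T).\tag{8}$$
In $(\gamma*\mu)(z)=E\gamma(z-\eta)$, write $y=z-\eta$. The part where $|z|/2\le y\le2|z|$ is at most $C|z|^kG(|z|)1\{|z|\le2T\}$. On the remaining part, $\gamma(y)\neq0$ forces $|\eta|\ge\max(y,|z|)/2\ge z_0$, so the density of $\eta$ is at most $CG(|z|)$ there. Since $G$ is integrable, this part is at most
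$$CG(|z|)\int\gamma\le CG(|z|)H(T)^{1/2}.$$
Consequently $\int(\gamma*\mu)(z)^2/G(|z|)\,dz\le CH(T)$.

In the two-sided case, (2) at $y=0$ gives $\int_{|z|\ge z_0}\psi(z)^2G(|z|)\,dz\le Cv$. Moreover,
$$P(z_0\le\eta\le2z_0)\int_{-z_0}^{z_0}\psi^2\le\int_{-4z_0}^0\mathcal A(\psi^2)\le Cv.$$
In the one-sided case, $\gamma*\mu$ is supported in $[z_0,\infty)$, and (2) at $y=0$ gives $\int_{z_0}^\infty\psi^2G\le Cv$. In both cases, Cauchy–Schwarz in (8) yields $H(T)^2\le CvH(T)$. ∎

Part (i) and (3) show that
$$c(\log n/n)^{1/(2s+2B+d)}\le h_n\le C(\log n/n)^{1/(2B+D)}.\tag{9}$$

**Lemma 2.3.** *For every law of $\eta$ there are a probability density $\pi$ and a function $\Delta$ on $\mathbb R$ such that, with $\theta=T^{k-p}$,*
$$|\Delta|\le\pi,\qquad\int w\pi\le5,\qquad\int\Delta=0,\qquad\theta/5\le\int y^k\Delta\le2\theta,$$
$$\int\Big(\frac{\Delta*\mu}{\pi*\mu}\Big)^2\,(\pi*\mu)\le\frac{C\theta^2}{V(T)}.$$

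*Proof.* Let $\mathcal K$ consist of the pairs formed by a signed measure $\Delta$ and a positive measure $\pi$ with $\int w\,d|\Delta|\le1$ and $\int w\,d\pi\le1$. Regarding $w\Delta$ and $w\pi$ as elements of $C_0(\mathbb R)^*$ makes $\mathcal K$ convex and weak-star compact. For bounded continuous $\psi$, put
$$F=\int(y^k-\mathcal A\psi)\,d\Delta+\lambda\int\mathcal A(\psi^2)\,d\pi,\qquad\lambda=\theta/V(T).$$
This is convex in $\psi$. It is affine on $\mathcal K$, and continuous there because $p>k$. For such a function, the minimax theorem [Ky Fan, 1953] states that $\max_{\mathcal K}\inf_\psi F=\inf_\psi\max_{\mathcal K}F$. By the definition of $V$,
$$\max_{\mathcal K}F=\sup_y\frac{|y^k-\mathcal A\psi(y)|}{w(y)}+\lambda\sup_y\frac{\mathcal A(\psi^2)(y)}{w(y)}\ge\theta.$$
Hence one pair satisfies $F\ge\theta$ for every $\psi$.

Taking $\psi=0$ gives $\theta':=\int y^kd\Delta\ge\theta$. Replacing $\psi$ by its scalar multiples and taking a discriminant gives
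$$\Big(\int\psi\,d(\Delta*\mu)\Big)^2\le4\lambda\theta'\int\psi^2d(\pi*\mu).$$
Multiply $\Delta$ by $\theta/\theta'$. Its $k$th moment becomes $\theta$, and
$$\Big(\int\psi\,d(\Delta*\mu)\Big)^2\le\frac{C\theta^2}{V(T)}\int\psi^2\,d(\pi*\mu)\tag{10}$$
holds with $C=4$. In particular, $|\Delta(\mathbb R)|\le2\theta V(T)^{-1/2}\le1$.

Replace $\Delta$ by $\Delta-\Delta(\mathbb R)\delta_0$, and then $\pi$ by $\pi+|\Delta|+\delta_0$. Now (10) holds with $C=8$, and $1\le\pi(\mathbb R)\le\int w\,d\pi\le4$. Divide both measures by $\pi(\mathbb R)$, and convolve both with a uniform law on a sufficiently short interval about 0. This produces densities with the stated moments, and Jensen's inequality preserves (10). The last claim follows because bounded continuous functions are dense in $L^2(\pi*\mu)$. ∎

**Lemma 2.4.** *Assume (A1)–(A4). Uniformly in $x$, the following hold.*

*(i) For the clipped function $\psi$, and for $\psi_T$, we have $|E\xi_1-R(x)|\le Ch^s$. For $\psi\equiv1$, we have $|E\xi_1-f_X(x)|\le Ch^s$.*

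*(ii) Under (A5), for the clipped function and for $\psi\equiv1$,*
$$\operatorname{Var}\Big(\sum_{i\le b}\xi_i\Big)\le Cb\,h^{-d-2B}V(T).$$

*(iii) Under (A5′), for $\psi_T$ and for $\psi\equiv1$,*
$$\operatorname{Var}\Big(\sum_{i\le b}\xi_i\Big)\le Cb\big[h^{-d-2B}\{U(T)+T^{2k-p}\}+h^{2s-\Gamma}\big],\qquad\Gamma=\Big(1+\frac1a\Big)\Big(d+\frac{sp}{p-k}\Big).$$

*Proof.* Clipping at a level $\ell$ changes $\psi$ by at most $\psi^2/\ell$. By Lemma 2.2(i), the clipped function therefore satisfies
$$|\mathcal A\psi-y^k|\le2h^sw,\qquad\mathcal A(\psi^2)\le CVw,\qquad\|\psi\|_\infty^2\le CVT^{2p},\tag{11}$$
where $V=V(T)$. The last two bounds also hold for $\psi\equiv1$. The kernel $W$ is real, and by Fubini, Plancherel and (A4),
$$EW(u+\epsilon)=K_h(u),\qquad\|W\|_2^2\le Ch^{-d-2B},\qquad\|W\|_\infty\le Ch^{-d-B}.$$

(i) We have $E\xi_1=E[\mathcal A\psi(Y)K_h(X-x)]$. By (A3), replacing $\mathcal A\psi(Y)$ by $Y^k$ changes this by at most $2Lh^s\|K_h\|_1\le Ch^s$. The Schwartz kernel $K_1$ has integral one, and all its moments of positive order vanish. Taylor's formula gives $|K_h*R-R|\le Ch^s$, and likewise for $f_X$.

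(ii) Put $\sigma^2=h^{-d-2B}V$ and $\zeta_i=\psi(Z_i)K_h(X_i-x)$. By (A3) and (11),
$$E\xi_1^2\le C\sigma^2,\quad\|\xi_1\|_\infty^2\le C\sigma^2h^{-D},\quad E\zeta_1^2\le Ch^{-d}V,\quad\|\zeta_1\|_\infty^2\le Ch^{-d-D}V.$$
This settles (A5)(i). In the other cases we use the standard bound $|\operatorname{Cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty$.

Under (A5)(ii), condition on the whole sequence $\{(X_i,Y_i,\eta_i)\}$. Summability of the maximal correlations bounds the expected conditional variance of $\sum\xi_i$ by $CbE\xi_1^2$. The conditional mean is $\sum\zeta_i$, whose variance is at most
$$Cb\,h^{-d}V\Big\{1+\sum_{j\ge1}\min(1,h^{-D}j^{-a})\Big\}\le Cb\,h^{-d-D/a}V\le Cb\sigma^2.$$

Under (A5)(iii), the Fourier formula for $W$ gives $|EW(u+\epsilon_1)W(u'+\epsilon_{1+j})|\le Ch^{-2d}$ for all $u,u'$. Since $E\psi(Z)^2\le CV$ and $(E\xi_1)^2\le E\zeta_1^2$,
$$|\operatorname{Cov}(\xi_1,\xi_{1+j})|\le C\sigma^2\min(h^{2B-d},\,h^{-D}j^{-a}).$$
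Split the sum over $j$ at $h^{d-2B}$. It is at most $C\sigma^2\{1+h^{(2B-d)(a-1)-D}\}\le C\sigma^2$.

(iii) Condition on $\{(X_i,Y_i)\}$. The expected conditional variance is at most $CbE\xi_1^2$, which gives the first term by Lemma 2.1. The conditional means are now $\zeta_i=\phi_T(Y_i)K_h(X_i-x)$, or $K_h(X_i-x)$ when $\psi\equiv1$. They satisfy
$$|\zeta_1|\le Ch^{-d}T^k,\qquad E|\zeta_1|^{p/k}\le Ch^{d-dp/k},\qquad E|\zeta_1|\le C.$$
By Markov's inequality, the upper quantile function $q$ of $|\zeta_1|$ obeys
$$q(h^dt)\le Ch^{-d}\min(T^k,t^{-k/p},t^{-1}).$$
The inequality of [Rio, 1993] gives $|\operatorname{Cov}(\zeta_1,\zeta_{1+j})|\le4\int_0^{\alpha(j)}q^2$. Therefore
$$b^{-1}\operatorname{Var}\Big(\sum_{i\le b}\zeta_i\Big)\le C\int_0^1u^{-1/a}q(u)^2du\le Ch^{-d-d/a}\{\log T+T^{2k-p+p/a}\},$$
where we substituted $u=h^dt$ and split at $t=T^{-p}$ and $t=1$. The logarithmic term is $O(h^{-d-2B})$ because $2Ba>d$. The other term equals $Ch^{2s-\Gamma}$. ∎

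**Lemma 2.5.** *Assume (A1) and (A2). Let $n$ run through the powers of 2, with $h\to0$ and $h^{-d}\le Cn$. Suppose that, uniformly in $x$, the summands defining $\hat R$ and $\hat f_X$ have bias at most $Ch^s$ and satisfy $\operatorname{Var}(\sum_{i\le b}\xi_i)\le b\sigma^2$, where $\sigma^2\log n\le Cnh^{2s}$. Then $\|m_n-m\|_J=O(h^s)$ a.s.*

*Proof.* Fix a node. Let $I_l$ indicate that the $l$th block average differs from its mean by more than $4\sigma/\sqrt b$, a quantity that is $O(h^s)$. Then $EI_l\le1/16$. Since $I_l$ is binary,
$$E\big|E(I_l\mid I_1,\dots,I_{l-1})-EI_l\big|\le2\alpha(b).$$
By induction, the law of $(I_1,\dots,I_M)$ is within total variation distance $2M\alpha(b)$ of the product of its marginals. So the median deviates by more than $4\sigma/\sqrt b$ with probability at most
$$2^M16^{-M/2}+2M\alpha(b)\le n^{-2}+Cn^{-a}(\log n)^{1+a}.$$
Only $O(n)$ nodes are needed for $J$. As $a>1$, the union bound is summable over powers of 2. By Borel–Cantelli, the largest error at a node is $O(h^s)$ a.s.

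The interpolation operator has norm independent of $h$ and reproduces polynomials of degree less than $\lceil s\rceil$. Thus $\|\hat R-R\|_J+\|\hat f_X-f_X\|_J=O(h^s)$ a.s. Finally, use $\inf_Jf_X>0$. ∎

Let $\mathcal F$ be the convex set of joint densities satisfying (A2) and (A3). Write $m_f$ for the target under $f$, and $P_f$ for the law of i.i.d. data with i.i.d. errors.

**Lemma 2.6.** *Assume (A6). There is $c>0$ such that, for all large $n$, all $f^\circ\in\mathcal F$, all $\lambda\in(0,1]$ and every estimator $\tilde m_n$,*
$$\sup_{f\in(1-\lambda)f^\circ+\lambda\mathcal F}P_f\big(\|\tilde m_n-m_f\|_J\ge c\lambda h_n^s\big)\ge\tfrac12.$$

*Proof.* Take $h=h_n/2$, so that (3) fails, and take $\pi,\Delta$ from Lemma 2.3. Let $f_*$ be the density proportional to $(1+|x|^2)^{-d}$. Choose a real Schwartz function $\Lambda$ with $\Lambda(0)=1$ whose Fourier support is a compact set, not containing 0, inside the union of the cone of (A6) and its reflection.

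Choose points $x_1,\dots,x_N\in J$ at mutual distances at least $\sqrt h$, with $N\ge ch^{-d/2}$. Put $\Lambda_l(x)=\Lambda((x-x_l)/h)$ and
$$f_0(x,y)=f_*(x)\pi(y),\qquad f_l(x,y)=f_0(x,y)+c_2\Lambda_l(x)\Delta(y).$$
For a small constant $c_2$ we have $c_2|\Lambda_l|\le f_*$. So these are densities, all with $x$-marginal $f_*$. They belong to $\mathcal F$, because $f_l\le2f_0$ and $\int y^k\Delta\asymp h^s$.

Let $\nu$ be the law of $\epsilon$. Then $(f_**\nu)(x)\ge c(1+|x-x_l|^2)^{-d}$. By Plancherel and (A6),
$$\int\frac{(\Lambda_l*\nu)^2}{f_**\nu}\le C\sum_{|j|\le d}\big\|\partial^j\{h^d\hat\Lambda(h\,\cdot)\Phi\}\big\|_2^2\le Ch^{d+2B}.$$
The $\chi^2$ divergence of one observation under $f_l$ from one under $f_0$ factorizes as
$$c_2^2\int\frac{(\Lambda_l*\nu)^2}{f_**\nu}\int\frac{(\Delta*\mu)^2}{\pi*\mu}\le\frac{Cc_2^2h^{2s+2B+d}}{V(T)}\le Cc_2^2\,\frac{\log n}{n}.$$
By (9), $\log N\ge c\log n$. For small $c_2$, the Kullback divergences of the samples are therefore at most $\frac14\log N$. By convexity, this remains true when every $f_l$, $0\le l\le N$, is replaced by $(1-\lambda)f^\circ+\lambda f_l$.

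These mixtures have a common $x$-marginal, bounded by $L$. For distinct $l,l'\ge1$ we have $\Lambda_l(x_l)=1$ and $\Lambda_{l'}(x_l)=o(1)$. So their targets differ at $x_l$ by at least $c\lambda h^s$. By Fano's inequality, any test among them has average error at least $1-(\frac14\log N+\log2)/\log N\ge\frac12$. Apply this to the test that selects the target nearest to $\tilde m_n$. ∎

## 3 Main Results

### 3.1 Theorem

*Let the law of $\eta$ be arbitrary.*

*(i) Under (A1)–(A5),*
$$\sup_{x\in J}|m_n(x)-m(x)|=O(h_n^s)\quad a.s.$$

*(ii) Under (A6), there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde m_n}\sup_{f\in\mathcal F}P_f\big(\|\tilde m_n-m_f\|_J\ge ch_n^s\big)\ge\tfrac12.$$

*(iii) Under (A6), for every sequence of estimators and every positive sequence $r_n=o(h_n^s)$, there is a single $f\in\mathcal F$ for which the statement "$\|\tilde m_n-m_f\|_J=O(r_n)$ a.s." is false.*

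*Proof.* (i) Along powers of 2, apply Lemmas 2.4(i), 2.4(ii) and 2.5, using (3) and (9). For general $n$, the bandwidth $2h_n$ satisfies (3) at sample size $n'$, since $V$ is nondecreasing. Hence $h_{n'}\le2h_n$.

(ii) This is Lemma 2.6 with $\lambda=1$.

(iii) We use Baire's theorem. If members of $\mathcal F$ converge in $L^1$, then so do the corresponding $f_X$ and $R$, because $Ew(Y)\le L$ and $p>k$. By Arzelà–Ascoli, these converge locally uniformly and the limits satisfy (A2). Fatou's lemma gives (A3). Thus $\mathcal F$ is complete in $L^1$, and $f\mapsto m_f$ is continuous into $C(J)$.

For fixed $n$, the law of the sample is continuous in $f$ in total variation. So the sets
$$\mathcal F_j=\big\{f\in\mathcal F:\ P_f(\|\tilde m_n-m_f\|_J>jr_n)\le\tfrac14\ \text{for all }n\ge j\big\}$$
are closed. If the almost sure bound held for every $f$, they would cover $\mathcal F$, and some $\mathcal F_j$ would contain a relative ball about some $f^\circ$. That ball contains $(1-\lambda)f^\circ+\lambda\mathcal F$ for a fixed $\lambda>0$. This contradicts Lemma 2.6. ∎

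### 3.2 Corollary

*The rate $h_n^s$ in Theorem 3.1 has the following values.*

*(i) If $\eta$ has a density of exact order $|z|^{-1-\tau}$ for large $|z|$, with $\tau>0$, then (4) holds, except when $\tau=2k\le p$. In that case $h_n^s\asymp(\log^2n/n)^{s/(2s+2B+d)}$.*

*(ii) If $E|\eta|^{\min(p,2k)}<\infty$, then (4) holds with $\tau=\infty$.*

*(iii) If $E|\eta|^\tau<\infty$ for some $\tau\ge0$, the right side of (4) is an upper bound, up to a constant. The case $\tau=0$ covers every law.*

*Proof.* In (i), the truncated moment in Lemma 2.2(ii) has order $T^{2k-\tau}$, $\log T$ or 1, according as $\tau<2k$, $\tau=2k$ or $\tau>2k$. Thus $V(T)\asymp h^{-s\kappa}$, except that $V(T)\asymp\log(1/h)$ when $\tau=2k\le p$. In (ii), the same lemma gives $V(T)\asymp h^{-s\kappa}$. In (iii), Lemma 2.2(i) and (5) give $V(T)\le Ch^{-s\kappa}$. Substitute in (3). ∎

**Remark 1.** Take $d=k=s=1$, i.i.d. data, Laplace errors and $1<p<7/6$. The assumptions under which (1) is stated allow this case, with $\beta=\beta'=2$. Here $\kappa=(2-p)/(p-1)>5=1+2\beta'$. By Theorem 3.1(iii), the bound (1) with its balancing bandwidth fails for some fixed density. So that bound needs a stronger moment assumption.

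**Remark 2.** Without regularity, the size of the tail does not determine $V$. Let $p\ge2k$, $0<\tau<p$, and $P(\eta=2^j)\propto2^{-j\tau}$ for $j\ge0$. Choose an atom $z_*\in[C_1T^{p/(p-\tau)},2C_1T^{p/(p-\tau)}]$, with $C_1$ large, and let $\pi_*$ be its mass.

Let $\phi(y)$ be $y^k$ times a continuous $[0,1]$-valued cutoff that equals 1 on $[-T,T]$ and 0 outside $[-2T,2T]$. Put $\psi(z)=\phi(z-z_*)/\pi_*$. The atom $z_*$ contributes $\phi(y)$ to $\mathcal A\psi(y)$. The other atoms contribute only when $|y|\ge z_*/4$, and then at most $(2T)^k/\pi_*\le\frac12T^{k-p}|y|^p$. The same splitting gives $\mathcal A(\psi^2)\le Cw/\pi_*$. Hence (2) holds and $V(T)\le CT^{p\tau/(p-\tau)}$, which is $o(T^{2k-\tau})$ for small $\tau$.

The last result weakens the condition on the mixing exponent. For i.i.d. errors and $2B\ge d$, it covers every $a>1$.

### 3.3 Theorem

*(i) Assume (A1)–(A4) and (A5′). Let $\eta$ have regular tails or satisfy $E|\eta|^{\min(p,2k)}<\infty$. The estimator built from $\psi_T$ and $h=\max\{h_n,(\log n/n)^{1/\Gamma}\}$ satisfies*
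$$\|m_n-m\|_J=O\big(h_n^s+(\log n/n)^{s/\Gamma}\big)\quad a.s.$$
*For arbitrary $\eta$, this holds with $h_n$ replaced throughout by $(\log n/n)^{1/(2B+D)}$.*

*(ii) Assume (A6). There is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde m_n}\sup P\big(\|\tilde m_n-m\|_J\ge c\,(h_n^s+n^{-s/\Gamma})\big)\ge\tfrac14,$$
*where the supremum is over processes satisfying (A1)–(A3) with i.i.d. errors.*

*Proof.* (i) Apply Lemmas 2.4(i), 2.4(iii) and 2.5. Bound $U(T)+T^{2k-p}$ by $CV(T)$ in the first case and by $CT^{2k}$ in the second, using Lemma 2.2. Passing from $n$ to $n'$ increases the bandwidth by at most a constant factor.

(ii) By Theorem 3.1(ii), only the term $n^{-s/\Gamma}$ needs proof. Let $h=(4n)^{-1/\Gamma}$ and $u=h^dT^{-p}$, so that $nu^{1+1/a}=1/4$. Consider the stationary chain on $\{0,1\}$ that, at each step, is redrawn from the Bernoulli$(u)$ law with probability $u^{1/a}$ and otherwise keeps its value.

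Fix $x_0\in J$ and a smooth compactly supported density $g$ with $g(0)>0$. Given the chain, draw the pairs $(X_i,Y_i)$ independently, with density
$$f_*(x)1_{[0,1]}(y)\ \text{ in state }0,\qquad h^{-d}g((x-x_0)/h)1_{[T,T+1]}(y)\ \text{ in state }1.$$
The marginal law satisfies (A2) and (A3), because $uh^{-d}=T^{-p}$ and $T^{k-p}=h^s$.

By the Markov property, the covariance of a past and a future event at lag $j$ equals the covariance of two $[0,1]$-valued functions of states $j$ steps apart. Hence
$$\alpha(j)\le u(1-u^{1/a})^j\le(a/e)^aj^{-a}.$$

Compare this process with the i.i.d. process that always uses state 0. Their targets differ at $x_0$ by at least $ch^s$. The chain visits state 1 by time $n$ with probability at most $u+nu^{1+1/a}\le1/2$. So the two samples are within total variation distance $1/2$, and every test errs with probability at least $1/4$ under one of them. ∎

Under the assumptions of both parts, and when (4) holds, the rate for independent data is therefore retained exactly when $\Gamma\le(2+\kappa)s+2B+d$. Otherwise the optimal exponent is $s/\Gamma$. In that last regime our upper and lower bounds differ by a power of $\log n$, and we do not close this gap.

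## 4 Appendix

The integer $k\ge1$, the numbers $p>k$, $s>0$, $a>1$, $B\ge0$, $L\ge1$, and the compact set $J\subset\mathbb R^d$ are fixed. The estimator may depend on them. We write $\rho(\cdot,\cdot)$ for the maximal correlation of two random vectors.

**Assumption (A1)**

(i) The process $\{(X_i,Y_i,\epsilon_i,\eta_i)\}$ is strictly stationary, with strong mixing coefficients $\alpha(j)\le Lj^{-a}$.

(ii) The three processes $\{(X_i,Y_i)\}$, $\{\epsilon_i\}$ and $\{\eta_i\}$ are mutually independent.

**Assumption (A2)**

(i) With $r=\lceil s\rceil-1$, the derivatives of $f_X$ and $R$ of orders $0,\dots,r$ are bounded by $L$. Those of order $r$ are Hölder continuous with exponent $s-r$ and constant $L$.

(ii) $f_X\ge1/L$ on $J$.

**Assumption (A3)**

$Ew(Y)\le L$, and $\int w(y)f(x,y)\,dy\le L$ for almost every $x$.

**Assumption (A4)**

$|\Phi(t)|\ge L^{-1}(1+|t|)^{-B}$ for all $t\in\mathbb R^d$.

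**Assumption (A5)**

With $D=d+2sp/(p-k)$, at least one of the following holds.

(i) The vectors $(X_i,Y_i,\epsilon_i,\eta_i)$ are i.i.d.

(ii) $\sum_{j\ge1}\rho(\epsilon_1,\epsilon_{1+j})\le L$ and $2Ba\ge D$.

(iii) $|E\exp(it\cdot\epsilon_1+it'\cdot\epsilon_{1+j})|\le L|\Phi(t)\Phi(t')|$ for all $t,t'$ and $j\ge1$, and $(2B-d)(a-1)\ge D$.

Alternative (iii) takes the place of the joint smoothness and mixing conditions on dependent errors in [Ioannides and Alevizos, n.d.]. We do not claim that it follows from them.

**Assumption (A5′)** (used in place of (A5) in Theorem 3.3)

$\sum_{j\ge1}\rho\big((\epsilon_1,\eta_1),(\epsilon_{1+j},\eta_{1+j})\big)\le L$ and $2Ba>d$.

**Assumption (A6)** (for the lower bounds only)

(i) On some nonempty open cone, for large $|t|$, the function $\Phi$ is $d$ times continuously differentiable, and $|\partial^j\Phi(t)|\le C|t|^{-B}$ for $0\le|j|\le d$.

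(ii) $J$ has nonempty interior, and $L$ is sufficiently large in terms of $d,k,p,s,a,J$.

Conditions (A4) and (A6)(i) hold together for independent Laplace coordinates ($B=2d$), for independent gamma coordinates of shape $\beta$ ($B=d\beta$), and for error-free covariates ($B=0$).

## References

[Chichignoud *et al.*, 2017] M. Chichignoud, V.H. Hoang, T.M. Pham Ngoc, and V. Rivoirard. Adaptive wavelet multivariate regression with errors in variables. *Electron. J. Statist.*, 11, 2017.

[Devroye *et al.*, 2016] L. Devroye, M. Lerasle, G. Lugosi, and R.I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 44, 2016.

[Donoho and Liu, 1991] D.L. Donoho and R.C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19, 1991.

[Fan, 1991] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1991.

[Fan and Truong, 1993] J. Fan and Y.K. Truong. Nonparametric regression with errors in variables. *Ann. Statist.*, 21, 1993.

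[Hall and Lahiri, 2008] P. Hall and S.N. Lahiri. Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.*, 36, 2008.

[Ioannides and Alevizos, n.d.] D. Ioannides and P. Alevizos. *Nonparametric Regression in Time Series with Errors-in-Variables.*

[Ioannides and Matzner-Løber, 2002] D. Ioannides and E. Matzner-Løber. Nonparametric estimation of the conditional mode with errors-in-variables: strong consistency for mixing processes. *J. Nonparametr. Statist.*, 14, 2002.

[Kato and Sasaki, 2019] K. Kato and Y. Sasaki. Uniform confidence bands for nonparametric errors-in-variables regression. *J. Econometrics*, 213, 2019.

[Ky Fan, 1953] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39, 1953.

[Lounici and Nickl, 2011] K. Lounici and R. Nickl. Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Statist.*, 39, 2011.

[Lovas and Tukora, 2026] A. Lovas and M. Tukora. Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974, 2026.

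[Masry, 1993] E. Masry. Multivariate regression estimation with errors-in-variables for stationary processes. *J. Nonparametr. Statist.*, 3, 1993.

[Nemirovsky and Yudin, 1983] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[Pensky, 2017] M. Pensky. Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.*, 45, 2017.

[Polyanskiy and Wu, 2019] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[Rio, 1993] E. Rio. Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 29, 1993.
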